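\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title[Risk-sensitive birth-and-death games]{Uniqueness and arcs of stationary Nash equilibria in risk-sensitive birth-and-death games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We describe the set of stationary Nash equilibria of a game with risk-sensitive ergodic costs in which one player controls the births and the other the deaths of a birth-and-death process on the positive integers. Each player's cost rate depends on the state and on his own action. We assume a Lyapunov condition, and that each player's least cost rate is a nondecreasing, nonconstant function of the state. Then the set of stationary equilibria is connected, and the equilibrium cost pairs form a point or a nonincreasing arc. Conversely, every such arc in the open positive quadrant occurs. If moreover the rates are affine and the costs strictly convex in the actions, and one of the players influences the rates at only finitely many states, then the stationary equilibrium is unique, however strong the interaction. Without the last condition, even an $M/M/1$ queue with quadratic control costs can have a continuum of equilibria.

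\vspace{2mm}\noindent
{\bf Keywords:} Nonzero-sum game, risk-sensitive ergodic cost, birth-and-death process, coupled HJB equations, uniqueness of Nash equilibrium.
\end{abstract}

\maketitle

\section{INTRODUCTION}
We consider two players who manage one stock, or one queue, in continuous time. The first controls the rate at which it grows and the second the rate at which it shrinks. Each minimizes his own risk-sensitive ergodic cost. This criterion goes back to \cite{HM}; see the survey \cite{BB}, and \cite{BP} for denumerable state spaces. Stationary Nash equilibria for it were obtained by Basu and Ghosh \cite{BG} in discrete time and by Ghosh, Golui, Pal and Pradhan \cite{GGPP} in continuous time. The latter paper ends with a shop run by a buyer and a seller, and its fixed point argument shows that the shop has an equilibrium. We ask how many equilibria such a game has, and how their costs are related.

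Uniqueness results for nonzero-sum dynamic games usually need weak interaction or a special form of the costs. Among recent ones, Blevins and Jeong \cite{BJ} treat discounted jump games in which the discount rate dominates the interaction. Wang \cite{Wa} treats a two-player risk-sensitive diffusion game with quadratic effort costs. Tangpi and Zhang \cite{TZ} treat open-loop ergodic games with many players under displacement monotonicity. Discounted games with finitely many states and actions generically have finitely many stationary equilibria \cite{HL}, \cite{DE}. The models closest to ours are risk neutral. Altman \cite{Al} proved that an admission and service game has an equilibrium of threshold type. In tug-of-war \cite{HV} the players pull in opposite directions, and there can be many equilibria \cite{Ha}. We know of no earlier description of the equilibrium set of an ergodic buyer--seller game.

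Our main results concern birth-and-death games in which each player's cost rate depends only on the state and his own action. We assume a Lyapunov condition (Assumption \ref{A1}) and that both players prefer a low stock (Assumption \ref{A2}). Rates and costs may be unbounded. We prove the following for stationary equilibria.
\begin{enumerate}
\item[(a)] They form a connected set, and their cost pairs form a point or a nonincreasing arc. In particular, none is strictly better than another for both players (Theorem \ref{T:arc}).
\item[(b)] Every such point or arc in $(0,\infty)^2$ is the set of equilibrium costs of some game of this class (Theorem \ref{T:converse}). Thus (a) characterizes these sets.
\item[(c)] The equilibrium is unique if the game is strictly convex and one of the players influences the rates at only finitely many states. No smallness of the interaction is needed. It is also unique for almost all costs when only finitely many states offer a choice, each among finitely many actions. A further criterion allows control at every state (Theorem \ref{T:unique}).
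\item[(d)] A strictly convex $M/M/1$ game can have a nondegenerate arc of equilibria, and a continuum survives all uniformly small convex $C^1$ perturbations of the underlying linear costs (Proposition \ref{P:mm1}).
\end{enumerate}
The shop of \cite{GGPP} also allows long jumps out of the lowest state. With such jumps (a) can fail (Proposition \ref{P:three}), and we prove only an ordering result (Proposition \ref{P:restock}).

Section 2 contains the model and the idea of the proof. Section 3 establishes comparison principles for the coupled Hamilton--Jacobi--Bellman (HJB) equations and deduces the main theorems. Section 4 gives examples.

\section{The game model}
We use the following special case of the model of \cite{GGPP}.
\begin{itemize}
\item The state space is $S=\{1,2,\dots\}$.
\item At state $i$, player $k\in\{1,2\}$ has a nonempty compact metric space $U_k(i)$ of actions. The set $U_2(1)$ is a singleton.
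\item From $i\ge2$ the process jumps to $i+1$ at rate $\bar b(i,u_1)>0$ and to $i-1$ at rate $\bar d(i,u_2)>0$, and nowhere else.
\item From state $1$ it jumps to $2$ at rate $\bar b(1,u_1)>0$ and to $j\ge3$ at rate $\bar\pi_{1j}(u_1)\ge0$. We call the latter jumps \emph{restocking}.
\item Player $k$ pays at rate $\bar c_k(i,u_k)\ge0$.
\end{itemize}
All these functions are continuous in the action. We write $\bar\pi_{ij}(u_1,u_2)$ for the resulting conservative rate matrix. Let $V_k(i)$ be the set of probability measures on $U_k(i)$. Integrating against such measures gives the mixed rates and costs $b,d,\pi_{ij},c_k$.

An admissible strategy of player $k$ chooses an element of $V_k(Y(t-))$ predictably from the history of the state process $Y$; see \cite[Section 2]{GGPP} for the construction. The stationary strategies form the compact convex set $\cS_k=\prod_iV_k(i)$, and we put $\cS=\cS_1\times\cS_2$. The cost of player $k$ is
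\[
\rho_k^{v_1,v_2}(i)=\limsup_{T\to\infty}\frac1T\ln E_i^{v_1,v_2}\Big[e^{\int_0^Tc_k(Y(t),v_k(t))\,dt}\Big].
\]

\begin{definition}
A pair $v\in\cS$ is a \emph{stationary Nash equilibrium} if neither player can lower his cost, from any initial state, by changing to another admissible strategy. We denote the set of these pairs by $\cN$ and the set of their cost pairs $(\rho_1^v,\rho_2^v)$ by $\Gamma$.
\end{definition}

We shall see that these costs do not depend on the initial state. Put
\[
\hat c(i)=\max_k\max_{u\in U_k(i)}\bar c_k(i,u),\qquad m_k(i)=\min_{u\in U_k(i)}\bar c_k(i,u).
\]

\begin{assumption}\label{A1}
There are $W:S\to[1,\infty)$ with $W(i)\to\infty$, $\kappa>0$ and $n_0\ge1$ such that $\sum_{j\ge3}\bar\pi_{1j}(u_1)W(j)$ converges uniformly in $u_1$, and
\[
\sum_j\bar\pi_{ij}(u_1,u_2)W(j)\le-(1+\kappa)(\hat c(i)+\kappa)W(i)\quad\text{for all $i>n_0$ and all }u_1,u_2 .
\]
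\end{assumption}

This is a slightly stronger form of \cite[Assumption 2.2]{GGPP}, and the Lyapunov function of the example in that paper satisfies it. By Dynkin's formula it excludes explosion under all admissible strategies.

\begin{assumption}\label{A2}
The functions $m_1$ and $m_2$ are nondecreasing and nonconstant.
\end{assumption}

\begin{definition}
The game is a \emph{birth-and-death game} if there is no restocking. It is \emph{strictly convex} if every $U_k(i)$ is a compact interval, possibly a point, on which the rates are affine and the cost is strictly convex. It is \emph{finitely controlled} if, for at least one of the players, his rate at $i$ does not depend on his action for all large $i$.
\end{definition}

\begin{definition}
A \emph{descending arc} is a nonempty compact connected subset of $\mathbb R^2$ any two points $r,r'$ of which satisfy $(r_1'-r_1)(r_2'-r_2)\le0$.
\end{definition}

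On such a set $r\mapsto r_1-r_2$ is injective, so it is a homeomorphism onto a compact interval, possibly a point. As $r_1-r_2$ increases, $r_1$ does not decrease and $r_2$ does not increase.

We now outline the method. Suppose that there is no restocking and that the players use the rates $b_i$ and $d_i$. Write the HJB equations in terms of the ratios $x_i=\psi_1(i+1)/\psi_1(i)$ and $y_i=\psi_2(i)/\psi_2(i-1)$ of the two eigenfunctions. They read
\begin{equation}\label{ratio}
\begin{aligned}
\lambda_1&=\min_{u_1}\big[\bar c_1(i,u_1)+\bar b(i,u_1)(x_i-1)\big]-d_i(1-1/x_{i-1}),\\
\lambda_2&=\min_{u_2}\big[\bar c_2(i,u_2)-\bar d(i,u_2)(1-1/y_i)\big]+b_i(y_{i+1}-1),
\end{aligned}
\end{equation}
with the death terms omitted at $i=1$. Think of a lower birth rate or a higher death rate as more effort. Under Assumption \ref{A2}, effort by one player benefits the other.

Compare two equilibria. If both players pay more in the second, then reading \eqref{ratio} upwards from state $1$ shows that both make at least as much effort everywhere, which is absurd. If player 1 pays more and player 2 less, then reading \eqref{ratio} downwards shows that player 2 makes at least as much effort everywhere, which is again absurd. The downward argument needs a place to start. When it has one we get uniqueness, up to ties. When it has none, an arc can appear.

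\begin{remark}
Solving the optimality equation of a single queue controller recursively from a trial value of the average cost is a familiar device; see \cite{GH}. Lemma \ref{L:comp} below is a discrete Sturm comparison principle. The new step is to interlace the comparisons of the two players.
\end{remark}

\section{Coupled HJB Equations and the Set of Nash Equilibria}
Assumption \ref{A1} is in force throughout this section. For $v\in\cS$ let
\[
\cL_k^vf(i)=\sum_j\pi_{ij}(v(i))f(j)+c_k(i,v_k(i))f(i),
\]
and let $\cH_k^vf(i)$ be the minimum of this expression over $v_k(i)\in V_k(i)$. Thus $\cH_k^v$ depends only on the opponent's strategy. Let $\cO$ be the set of positive functions $f$ with $f(i)/W(i)\to0$, and write $Rf(i)=f(i+1)/f(i)$.

The function $\tilde W=W^{1/(1+\kappa)}$ lies in $\cO$. By concavity, $\sum_j\bar\pi_{ij}\tilde W(j)\le-(\hat c(i)+\kappa)\tilde W(i)$ for $i>n_0$. Hence there is $C>0$ such that, for $F\in\{W,\tilde W\}$ and all $k$ and $v$,
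\begin{equation}\label{lyap}
\cL_k^vF(i)\le C\quad(i\le n_0),\qquad \cL_k^vF(i)<0\quad(i>n_0).
\end{equation}

\begin{lemma}\label{L:comp}
Let $\cH=\cH_k^v$, $r\ge0$, $f,g\in\cO$ and $m\in S$. Consider the inequalities
\begin{equation}\label{subsup}
\cH f(j)\ge rf(j),\qquad \cH g(j)\le rg(j).
\end{equation}
\begin{enumerate}
\item[(i)] If they hold for all $j>m$, then $Rf(m)\le Rg(m)$.
\item[(ii)] If there is no restocking and they hold for all $j\le m$, then $Rf(m)\ge Rg(m)$.
\item[(iii)] If they hold on $S$, then they are all equalities and $f/g$ is constant.
\end{enumerate}
In {\rm(i)} and {\rm(ii)} the conclusion is strict if any one of the assumed inequalities is strict.
\end{lemma}

\begin{proof}
Let $v_k$ attain the minimum in $\cH g$ at every state. Put $A=\cL_k^v-r$, and let $q_{ij}$ be the corresponding rates. Then $Af\ge\cH f-rf$ and $Ag=\cH g-rg$. With $h=f/g$,
\begin{equation}\label{ident}
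Af(i)-h(i)Ag(i)=\sum_{j\ne i}q_{ij}g(j)\big(h(j)-h(i)\big).
\end{equation}
So if \eqref{subsup} holds at $i\ge2$, then
\begin{equation}\label{step}
q_{i,i+1}g(i+1)\big(h(i+1)-h(i)\big)\ge q_{i,i-1}g(i-1)\big(h(i)-h(i-1)\big),
\end{equation}
and this is strict if one of the inequalities \eqref{subsup} is strict at $i$. Without restocking the same holds at $i=1$ with right side $0$. Upward induction gives (ii).

For (i), fix $n\ge\max(m,n_0)$ and put $g_\varepsilon=g+\varepsilon W$ with $\varepsilon>0$. By \eqref{lyap}, $Ag_\varepsilon(i)<0$ for $i>n$. The function $f/g_\varepsilon$ tends to $0$, so it has a maximum on $\{j\ge n\}$. By \eqref{ident} with $g_\varepsilon$ in place of $g$, the maximum is not attained at any $i>n$. Letting $\varepsilon\to0$, we get $h(n+1)\le h(n)$. This holds for all large $n$, and downward induction in \eqref{step} gives (i), including strictness.

In case (iii), $h$ is nonincreasing by (i). The left side of \eqref{ident} is nonnegative at $i=1$ and $q_{12}>0$, so $h(2)=h(1)$. Now \eqref{step} shows that $h$ is constant, and \eqref{ident} gives the equalities.
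\end{proof}

The next theorem corresponds to results of \cite{BP} and \cite[Section 3]{GGPP}. The latter paper assumes a state that jumps to every other state. A birth-and-death process has no such state, so we give a proof.

\begin{thm}\label{T:hjb}
Let Assumption \ref{A1} hold, and let $k\in\{1,2\}$ and $v\in\cS$.
\begin{enumerate}
\item[(i)] There is a unique pair $(\lambda_k^v,\psi_k^v)\in[0,\infty)\times\cO$ with $\cH_k^v\psi_k^v=\lambda_k^v\psi_k^v$ and $\psi_k^v(1)=1$. The numbers $\lambda_k^v$ and $\psi_k^v(i)$ are continuous in $v$.
\item[(ii)] From every initial state, $\lambda_k^v$ is the least cost of player $k$ over all admissible replies to the opponent's strategy in $v$. The strategy $v_k$ attains it if and only if $\cL_k^v\psi_k^v=\cH_k^v\psi_k^v$.
\item[(iii)] The set $\cN$ is nonempty and compact, and $\rho_k^v=\lambda_k^v$ on $\cN$.
\end{enumerate}
\end{thm}

\begin{proof}
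(i) Drop the indices $k,v$. There are infinitely many $n>n_0$ with $\tilde W(j)\ge\tilde W(n)$ for all $j\ge n$. For such $n$, identify the functions that are constant on $\{j\ge n\}$ with vectors in $\mathbb R^n$. For large $K$, the continuous map $f\mapsto(\cH f+Kf)|_{\{1,\dots,n\}}$ preserves the set of nonzero nonnegative vectors. Brouwer's theorem, applied to its normalization on the simplex, gives such a vector $\psi_n$ with $\cH\psi_n=\lambda_n\psi_n$ on $\{1,\dots,n\}$. A zero of $\psi_n$ would spread to its neighbours, so $\psi_n>0$. We normalize $\psi_n(1)=1$.

The equation at a minimum point of $\psi_n$ gives $\lambda_n\ge0$. The maximum of $\psi_n/\tilde W$ over $S$ is attained at some $i\le n$, and there $\lambda_n\tilde W(i)\le\cH\tilde W(i)$. By \eqref{lyap}, $i\le n_0$ and $\lambda_n\le C$. For every $i\le n$ and $j=i\pm1\in S$ the equation also gives
\[
\big(\min_{u_1,u_2}\bar\pi_{ij}\big)\psi_n(j)\le\big(C+\max_{u_1,u_2}|\bar\pi_{ii}|\big)\psi_n(i).
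\]
Hence $\psi_n\le C'\tilde W$, and $\psi_n(i)\ge\delta_i>0$ for $i\le n$, with $C'$ and $\delta_i$ independent of $n$ and $v$. A pointwise limit along a subsequence is an eigenpair. At state $1$ the passage to the limit uses the uniform convergence in Assumption \ref{A1}.

Uniqueness follows from Lemma \ref{L:comp}(iii). If $v^l\to v$, the same bounds show that the eigenpairs of $v^l$ are relatively compact and that every limit point is an eigenpair for $v$. This proves continuity.

(ii) Fix an initial state $i$ and $\delta>0$. Choose $\varepsilon>0$ with $\varepsilon C\le\delta\min_{j\le n_0}\psi(j)$ and $\varepsilon W(i)<\psi(i)$.

Suppose $\delta<\lambda$. By \eqref{lyap}, $f=\psi-\varepsilon W$ satisfies $\cL f\ge(\lambda-\delta)\psi\ge(\lambda-\delta)f$ for every action of player $k$. Also $f\le0$ outside a finite set. Dynkin's formula up to the exit from this set gives, for every admissible reply,
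\[
0<f(i)\le(\max f)\,e^{-(\lambda-\delta)T}E_i\big[e^{\int_0^Tc_k\,dt}\big].
\]
So every reply costs at least $\lambda$. This is trivial when $\lambda=0$.

If $\cL_k^v\psi=\cH\psi$, then $g=\psi+\varepsilon W\ge\varepsilon$ satisfies $\cL_k^vg\le(\lambda+\delta)g$. Dynkin's formula and Fatou's lemma show that $v_k$ costs at most $\lambda+\delta$, and hence exactly $\lambda$.

Conversely, let $v_k$ cost $\lambda$. Apply what has been proved to the model in which $v_k(j)$ is the only action of player $k$ at each $j$. This gives $\phi\in\cO$ with $\cL_k^v\phi=\lambda\phi$, so $\cH\phi\le\lambda\phi$. By Lemma \ref{L:comp}(iii), $\phi$ is a multiple of $\psi$. Thus $\cL_k^v\psi=\cH\psi$.

(iii) By (i) and (ii), the stationary best reply correspondence has nonempty convex values and a closed graph. Its fixed points form a closed set, which is nonempty by Fan's theorem \cite{Fan}, as in \cite{GGPP}.
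\end{proof}

We record a consequence of Lemma \ref{L:comp}(iii). For $\phi\in\cO$ and $r\ge0$,
\begin{equation}\label{CW}
\cH_k^v\phi\ge r\phi\ \text{ on }S\quad\Longrightarrow\quad\lambda_k^v\ge r,\ \text{ with equality only if }\cH_k^v\phi=r\phi.
\end{equation}
The same holds with both inequalities reversed.

\begin{lemma}\label{L:incr}
Let Assumptions \ref{A1} and \ref{A2} hold. If there is no restocking, or if $\lambda_k^v<m_k(2)$, then $\psi_k^v$ is strictly increasing.
\end{lemma}

\begin{proof}
Drop the indices and note that $\cH1=m$. Suppose that $m(j)\ge\lambda$ for all $j>i$, strictly for some such $j$. Then Lemma \ref{L:comp}(i) with $f=1$ and $g=\psi$ gives $R\psi(i)>1$. This settles the case $\lambda<m(2)$.

Now let there be no restocking. If $\lambda\le m(1)$, the above gives $\psi(2)>\psi(1)$, and the equation at state $1$ gives $\lambda>m(1)$. So $\lambda>m(1)$ in any case. Fix $i$. If $m(i+1)>\lambda$, then $R\psi(i)>1$ as above. Otherwise $m(j)\le\lambda$ for $j\le i$, strictly for $j=1$, and Lemma \ref{L:comp}(ii) with $f=\psi$ and $g=1$ gives $R\psi(i)>1$.
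\end{proof}

For $v\in\cS$ we write $b_i=b(i,v_1(i))$, $d_i=d(i,v_2(i))$, $x_i=R\psi_1^v(i)$ and $y_i=R\psi_2^v(i-1)$. It is convenient to have one notation for both players. A \emph{transition} $e$ is a birth $(i,i+1)$, owned by player 1, or a death $(i,i-1)$, owned by player 2. If there is restocking we exclude $(1,2)$. Put
\[
(a_e,z_e)=(b_i,\,1-x_i)\ \text{ for a birth},\qquad(a_e,z_e)=(d_i,\,1-1/y_i)\ \text{ for a death}.
\]
Let $e$ leave $i$ and be owned by $k$. Write $a_e(\nu)$ for its rate under $\nu\in V_k(i)$, and set
\[
M_e(z)=\operatorname*{argmin}_{\nu\in V_k(i)}\big[c_k(i,\nu)-z\,a_e(\nu)\big],\qquad z\in\mathbb R.
\]
By Theorem \ref{T:hjb}(ii), an equilibrium satisfies $v_k(i)\in M_e(z_e)$ for all $e$. Without restocking this condition is also sufficient. Adding two optimality inequalities gives
\begin{equation}\label{mono}
(z'-z)\big(a_e(\nu')-a_e(\nu)\big)\ge0\qquad\text{for }\nu\in M_e(z),\ \nu'\in M_e(z').
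\end{equation}

Let $v,v'\in\cS$, and use primes for the quantities attached to $v'$. We call the pair $v,v'$ \emph{monotone} if $(z_e'-z_e)(a_e'-a_e)\ge0$ for all $e$. We call it \emph{regular} if in addition $z_e'=z_e$ implies $a_e'=a_e$. Any two equilibria form a monotone pair. In a strictly convex game each $M_e(z)$ consists of one Dirac measure, so they form a regular pair.

The next two lemmas rest on the identities
\begin{equation}\label{cross}
\begin{aligned}
\cH_1\psi_1'(j)&=\lambda_1'\psi_1'(j)+(d_j'-d_j)\big(\psi_1'(j)-\psi_1'(j-1)\big),\\
\cH_2\psi_2'(j)&=\lambda_2'\psi_2'(j)+(b_j-b_j')\big(\psi_2'(j+1)-\psi_2'(j)\big),
\end{aligned}
\end{equation}
where $\cH_k=\cH_k^v$ and $j\ge2$. At $j=1$ the first holds without its last term, and the second holds if there is no restocking.

\begin{lemma}\label{L:up}
In a birth-and-death game satisfying Assumptions \ref{A1} and \ref{A2}, let $v,v'$ be a monotone pair.
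\begin{enumerate}
\item[(i)] The inequalities $\lambda_1'>\lambda_1$ and $\lambda_2'>\lambda_2$ cannot both hold.
\item[(ii)] If the pair is regular, $\lambda_1'\ge\lambda_1$ and $\lambda_2'\ge\lambda_2$, then $b'=b$ and $d'=d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume either the two inequalities in (i) or the hypotheses of (ii). We show that $b_i'\le b_i$ and $d_i'\ge d_i$, in the order $b_1,d_2,b_2,d_3,\dots$. Both $\psi_k'$ are strictly increasing by Lemma \ref{L:incr}.

Suppose that $d_j'\ge d_j$ for $2\le j\le i$; this is vacuous for $i=1$. By \eqref{cross}, $\cH_1\psi_1'\ge\lambda_1'\psi_1'$ on $\{j\le i\}$. Lemma \ref{L:comp}(ii), with $f=\psi_1'$, $g=\psi_1$ and $r=\lambda_1$, gives $x_i'\ge x_i$, strictly in case (i). In both cases $b_i'\le b_i$.

Suppose that $b_j'\le b_j$ for $j\le i$. Then $\cH_2\psi_2'\ge\lambda_2'\psi_2'$ on $\{j\le i\}$. The same lemma gives $y_{i+1}'\ge y_{i+1}$, strictly in case (i). In both cases $d_{i+1}'\ge d_{i+1}$.

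Thus $\cH_k\psi_k'\ge\lambda_k'\psi_k'$ on $S$ for both $k$. By \eqref{CW}, $\lambda_k'=\lambda_k$, which excludes case (i). Moreover the last terms in \eqref{cross} vanish, which gives (ii).
\end{proof}

\begin{lemma}\label{L:down}
Let Assumption \ref{A1} hold, and let $v,v'$ be a monotone pair with $\psi_1',\psi_2'$ strictly increasing. Suppose that $b_j'\ge b_j$ for all large $j$, or that $d_j'\ge d_j$ for all large $j$.
\begin{enumerate}
\item[(i)] The inequalities $\lambda_1'>\lambda_1$ and $\lambda_2'<\lambda_2$ cannot both hold.
\item[(ii)] If there is no restocking, the pair is regular, $\lambda_1'\ge\lambda_1$ and $\lambda_2'\le\lambda_2$, then $b'=b$ and $d'=d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume either the two inequalities in (i) or the hypotheses of (ii). Let $i\ge2$.

Suppose that $b_j'\ge b_j$ for all $j\ge i$. Then $\cH_2\psi_2'\le\lambda_2'\psi_2'$ on $\{j\ge i\}$. Lemma \ref{L:comp}(i), with $f=\psi_2$, $g=\psi_2'$ and $r=\lambda_2$, gives $y_j'\ge y_j$ for all $j\ge i$, strictly in case (i). Hence $d_j'\ge d_j$ for all $j\ge i$.

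Suppose that $d_j'\ge d_j$ for all $j>i$. Then $\cH_1\psi_1'\ge\lambda_1'\psi_1'$ on $\{j>i\}$. The same lemma, with $f=\psi_1'$, $g=\psi_1$ and $r=\lambda_1$, gives $x_j'\le x_j$ for all $j\ge i$, strictly in case (i). Hence $b_j'\ge b_j$ for all $j\ge i$.

Alternating these steps, we reach $d_j'\ge d_j$ for all $j\ge2$. So $\cH_1\psi_1'\ge\lambda_1'\psi_1'$ on $S$. By \eqref{CW} and \eqref{cross}, $\lambda_1'=\lambda_1$ and $d'=d$. This excludes case (i). In case (ii), $d'=d$ gives $x'=x$, and then $b'=b$ by regularity.
\end{proof}

\begin{lemma}\label{L:both}
In a birth-and-death game satisfying Assumptions \ref{A1} and \ref{A2}, let $v,v'$ be a regular pair. If $b_j'=b_j$ for all large $j$, or $d_j'=d_j$ for all large $j$, then $b'=b$ and $d'=d$.
\end{lemma}

\begin{proof}
By symmetry we may assume $\lambda_1'\ge\lambda_1$. Apply Lemma \ref{L:up}(ii) if $\lambda_2'\ge\lambda_2$, and Lemma \ref{L:down}(ii) otherwise.
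\end{proof}

\subsection{The structure of the set of Nash equilibria}
We obtain connectedness by approximation with uniquely solvable equations, a classical idea; see \cite{BrG}.

\begin{thm}\label{T:arc}
In a birth-and-death game satisfying Assumptions \ref{A1} and \ref{A2}, the set $\cN$ is connected and $\Gamma$ is a descending arc in $(0,\infty)^2$.

If the game is also strictly convex, then all stationary equilibria are pure, and any two distinct ones satisfy $(\rho_1^{v'}-\rho_1^v)(\rho_2^{v'}-\rho_2^v)<0$. In this case $v\mapsto\rho_1^v-\rho_2^v$ is a homeomorphism of $\cN$ onto a point or a compact interval.
\end{thm}

\begin{proof}
Let $I_e$ be the compact interval of possible rates of $e$, and let $Z=\prod_eI_e$. The map $v\mapsto a=(a_e)$ is a continuous surjection from the compact space $\cS$ onto $Z$. Each $z_e$ depends on $v$ only through $a$, so it is a continuous function $z_e(a)$ on $Z$.

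The rates of the elements of $M_e(z)$ form an interval $[g_e^-(z),g_e^+(z)]$. By \eqref{mono}, $g_e^+(z)\le g_e^-(z')$ for $z<z'$. Since $M_e$ has a closed graph, $g_e^-$ is lower and $g_e^+$ is upper semicontinuous. Enumerate the transitions, and let $Z_n$ be the set of $a\in Z$ such that
\[
g_e^-\big(z_e(a)-1/n\big)\le a_e\le g_e^+\big(z_e(a)+1/n\big)\quad\text{for the first $n$ transitions }e.
\]
These compact sets decrease to the image $Z^*$ of $\cN$ in $Z$.

We claim that any $a^0,a^1\in Z^*$ are joined by a path in $Z_n$. Let $s\in\{0,1\}$, and let $e$ be among the first $n$ transitions. At each point $z$ of the grid $z_e(a^s)+n^{-1}\mathbb Z$ choose a value in $[g_e^-(z),g_e^+(z)]$, taking $a_e^s$ at $z_e(a^s)$. Linear interpolation gives a continuous nondecreasing function $f_e^s:\mathbb R\to I_e$ with
\[
g_e^-(z-1/n)\le f_e^s(z)\le g_e^+(z+1/n).
\]
For the other transitions put $f_e^s\equiv a_e^s$. For $t\in[0,1]$ consider the system
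\begin{equation}\label{homotopy}
a_e=(1-t)f_e^0(z_e(a))+tf_e^1(z_e(a))\qquad\text{for all }e.
\end{equation}
It has a solution in $Z$ by the Schauder--Tychonoff theorem, and every solution lies in $Z_n$. Any two solutions are the rates of a regular pair, and they agree for all but finitely many $e$. By Lemma \ref{L:both} they coincide. The unique solution has a closed graph as a function of $t$, so it is continuous in $t$. It equals $a^0$ at $t=0$ and $a^1$ at $t=1$. This proves the claim.

If two disjoint open sets cover $Z^*$, they cover some $Z_n$. By the claim they cannot both meet $Z^*$. So $Z^*$ is connected. The map $\cN\to Z^*$ is a continuous surjection of compact metric spaces with convex fibres. Hence $\cN$ is connected too.

By Theorem \ref{T:hjb} and Lemma \ref{L:up}(i), $\Gamma$ is a descending arc. It lies in $(0,\infty)^2$ because $\lambda_k^v>m_k(1)$, as shown in the proof of Lemma \ref{L:incr}. In a strictly convex game an equilibrium is pure and is determined by its rates, since $M_e(z_e(a))$ consists of one Dirac measure. Lemma \ref{L:up}(ii) then gives the strict inequality. So $\rho_1^v-\rho_2^v$ is injective on $\cN$, and the last assertion follows.
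\end{proof}

The following converse shows that nothing more can be said about $\Gamma$ in general.

\begin{thm}\label{T:converse}
Every descending arc $\Gamma_0\subset(0,\infty)^2$ is the set $\Gamma$ of a birth-and-death game with bounded rates and costs that satisfies Assumptions \ref{A1} and \ref{A2}.
\end{thm}

\begin{proof}
Let $[r_k^-,r_k^+]$ be the projection of $\Gamma_0$ on the $k$th axis. The ends of $\Gamma_0$ are $(r_1^-,r_2^+)$ and $(r_1^+,r_2^-)$. For $0\le s\le r_1^+$ put
\[
\gamma(s)=\max\{r_2:r\in\Gamma_0,\ r_1\ge s\},\qquad\chi(s)=\int_0^s\frac{dt}{\gamma(t)}.
\]
Let $\zeta=1+\chi(r_1^+)$, and let $A$ be a large constant. For $s\in[r_1^-,r_1^+]$ set $x_1(s)=1+\chi(s)$, and for $i\ge2$ set
\[
x_i(s)=\zeta,\qquad d_i(s)=\frac{A-s}{1-1/x_{i-1}(s)}.
\]
Each $d_i(\cdot)$ is continuous and decreasing, and $d_i(r_1^+)$ does not depend on $i$.

The actions are the rates themselves: $b\in[r_2^-,r_2^+]$ at every state, and $d\in[d_i(r_1^+),d_i(r_1^-)]$ at $i\ge2$. The costs are
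\[
\bar c_1(1,b)=\max_{0\le s\le r_1^+}\big[s-b\chi(s)\big],\qquad\bar c_2(1)=0,
\]
\[
\bar c_1(i,b)=A-(\zeta-1)b,\qquad\bar c_2(i,d)=d/2\qquad(i\ge2).
\]
Since $0\le\bar c_1(1,b)\le r_1^+$, the costs are nonnegative and Assumption \ref{A2} holds for large $A$.

Put $D=A/(1-1/\zeta)$ and $W(i)=(2\zeta)^i$. As $A\to\infty$, uniformly in $i\ge3$ and in the actions,
\[
\sum_j\bar\pi_{ij}\frac{W(j)}{W(i)}=-D\Big(1-\frac1{2\zeta}\Big)+O(1),\qquad\hat c(i)=D\max\Big(1-\frac1\zeta,\frac12\Big)+O(1).
\]
So Assumption \ref{A1} also holds for large $A$.

Let $r\in\Gamma_0$. We have $\gamma(s)\ge r_2$ for $s\le r_1$, and $\gamma(s)\le r_2$ for $s>r_1$. So $s-r_2\chi(s)$ is largest at $s=r_1$. Therefore $\bar c_1(1,b)+b\chi(r_1)\ge r_1$ for all $b$, with equality at $b=r_2$. It follows that
\[
\lambda_k=r_k,\qquad x_i=x_i(r_1),\qquad y_i=2,\qquad b_i=r_2,\qquad d_i=d_i(r_1)
\]
solve \eqref{ratio}, and that these rates attain the minima. Indeed, at $i\ge2$ every action attains them. The corresponding eigenfunctions lie in $\cO$. By Theorem \ref{T:hjb}, $\Gamma_0\subset\Gamma$.

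By \eqref{cross} and \eqref{CW}, $\lambda_1$ is nonincreasing in the death rates and $\lambda_2$ is nondecreasing in the birth rates. At the two ends of $\Gamma_0$, the equilibria just constructed use the largest and the smallest rates, respectively. Hence $\Gamma\subset[r_1^-,r_1^+]\times[r_2^-,r_2^+]$. Every value of $r_1-r_2$ on this rectangle is already taken on $\Gamma_0$. By Theorem \ref{T:arc}, $r_1-r_2$ is injective on $\Gamma$. Thus $\Gamma=\Gamma_0$.
\end{proof}

\subsection{The uniqueness of Nash equilibrium}
Write $b_i^{\max}$ and $d_i^{\min}$ for the largest birth rate and the smallest death rate at $i$. In a strictly convex game, let $K_i\in[0,\infty]$ be a common Lipschitz constant of the maps $z\mapsto a_e(M_e(z))$ for the transitions $e$ leaving $i$. If a rate has slope $h$ in the action and the cost is $\sigma$-strongly convex, this map has Lipschitz constant at most $h^2/\sigma$.

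\begin{thm}\label{T:unique}
Consider a birth-and-death game satisfying Assumptions \ref{A1} and \ref{A2}.
\begin{enumerate}
\item[(i)] If it is finitely controlled, then one of the players has the same cost in all stationary equilibria. If it is also strictly convex, the stationary equilibrium is unique.
\item[(ii)] Let the sets $U_k(i)$ be finite for $i\le n$ and singletons for $i>n$. Fix the rates, and the costs at the states $i>n$. Then the stationary equilibrium is unique for Lebesgue almost every choice of the remaining costs that satisfies Assumption \ref{A2}.
\item[(iii)] Let the game be strictly convex, and let Assumption \ref{A1} hold with $W(i)=w^i$. The stationary equilibrium is unique if
\begin{equation}\label{tail}
\limsup_{i\to\infty}\frac{w^2(b_i^{\max}+wK_i)}{d_i^{\min}}<1 .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
(i) By Lemmas \ref{L:up}(i) and \ref{L:down}(i), any two points of $\Gamma$ share a coordinate. A planar set with this property lies on a horizontal or a vertical line. In the strictly convex case apply Lemma \ref{L:both}.

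(ii) We may take $n_0\ge n$, so that $W$ serves for all the games considered. Let $\theta\in\mathbb R^N$ be the vector of free costs, where $N=\sum_k\sum_{i\le n}|U_k(i)|$. Let $v$ be an equilibrium of the game $\theta$. For $i\le n$ and $u\in U_k(i)$, define the slack $s_k(i,u)$ by
\begin{equation}\label{theta}
\bar c_k(i,u)=\lambda_k+s_k(i,u)-\sum_j\pi_{ij}\,\psi_k(j)/\psi_k(i),
\end{equation}
where the rates are those of $u$ against the opponent's action in $v$. The slack vanishes on the support of $v_k(i)$. Fix these supports, in one of finitely many ways. Then $(v_k(i),s_k(i,\cdot))$ is described by $|U_k(i)|-1$ affine coordinates.

On $\{j>n\}$ the operator $\cH_k$ depends neither on $\theta$ nor on $v$. So for equilibria of any two of our games, Lemma \ref{L:comp}(i) shows that $\lambda_k'\ge\lambda_k$ implies $R\psi_k'(n)\le R\psi_k(n)$. Hence $\lambda_k$ and $R\psi_k(n)$ are $1$-Lipschitz functions of $t_k=\lambda_k-R\psi_k(n)$. Extend them to Lipschitz functions on $\mathbb R$.

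Adjoin the coordinates $t_k,R\psi_k(1),\dots,R\psi_k(n-1)$ for $k=1,2$. We now have $N$ coordinates, and they determine $v$. Formula \eqref{theta} expresses $\theta$ as a locally Lipschitz function $\Phi$ of them, on the open set where the adjoined ratios are positive. For each compact subset $Q$ of this set, the area formula \cite{EG} gives
\[
\int_{\mathbb R^N}\#\big(Q\cap\Phi^{-1}(\theta)\big)\,d\theta=\int_Q|\det D\Phi|<\infty.
\]
So $\cN$ is countable for almost every $\theta$. By Theorem \ref{T:arc} it is a connected metric space, hence a point.

(iii) Let $v,v'\in\cN$. By Theorem \ref{T:arc} we may assume $\lambda_1'\ge\lambda_1$ and $\lambda_2'\le\lambda_2$. For large $i$ the ratios $x_i,x_i',y_i,y_i'$ lie in $(1,w]$, by Lemma \ref{L:incr} and by Lemma \ref{L:comp}(i) with $g=\tilde W$. Put $\xi_i=(x_i'-x_i)^+$ and $\eta_i=(y_i-y_i')^+$. Then $b_i-b_i'\le K_i\xi_i$ and $d_i-d_i'\le K_i\eta_i$.

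Insert the action $v_1(i)$ in player 1's equation \eqref{ratio} for $v'$, and the action $v_2'(i)$ in player 2's equation for $v$. Subtraction gives
\begin{align*}
d_i\Big(\frac1{x_{i-1}}-\frac1{x_{i-1}'}\Big)&\le b_i(x_i'-x_i)+(d_i-d_i')\Big(1-\frac1{x_{i-1}'}\Big),\\
d_i'\Big(\frac1{y_i'}-\frac1{y_i}\Big)&\le b_i'(y_{i+1}-y_{i+1}')+(b_i-b_i')(y_{i+1}-1).
\end{align*}
Hence, for large $i$,
\[
\frac{d_i^{\min}}{w^2}\,\xi_{i-1}\le b_i^{\max}\xi_i+K_i\eta_i,\qquad
\frac{d_i^{\min}}{w^2}\,\eta_i\le b_i^{\max}\eta_{i+1}+wK_i\xi_i .
\]
Let $\mu_n=\sup_{i\ge n}\max(\xi_{i-1},\eta_i)$, which is finite. By \eqref{tail} there is $q<1$ with $\mu_n\le q\mu_n$ for large $n$. So $\mu_n=0$, and $b_i'\ge b_i$ for large $i$. Lemma \ref{L:down}(ii) now gives $v'=v$.
\end{proof}

With restocking the upward argument is lost, but the downward one remains.

\begin{proposition}\label{P:restock}
Let a finitely controlled game, possibly with restocking, satisfy Assumptions \ref{A1} and \ref{A2}. Then any two points $r,r'\in\Gamma$ with $r_k,r_k'<m_k(2)$ for $k=1,2$ satisfy $(r_1'-r_1)(r_2'-r_2)\ge0$. If all points of $\Gamma$ satisfy these bounds, then some stationary equilibrium minimizes both costs over $\cN$.
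\end{proposition}

\begin{proof}
The first assertion follows from Lemmas \ref{L:incr} and \ref{L:down}(i). For the second, minimize $r_1+r_2$ over the compact set $\Gamma$.
\end{proof}

\section{Examples}
We first treat the shop, and then show what happens when the hypotheses are dropped.

\begin{example}\label{E:shop}
The buyer and the seller choose $u_1,u_2\in[0,L]$. There is no restocking, and
\[
\bar b(i,u_1)=\alpha i+h_1(i)u_1,\qquad\bar d(i,u_2)=\beta i+h_2(i)u_2,\qquad\bar c_k(i,u_k)=p_ki+g_k(u_k).
\]
At state $1$ the seller uses his cheapest action. We assume that $0<\alpha<\beta$ and $0<p_k<(\sqrt\beta-\sqrt\alpha)^2$, that $h_k\ge0$ is bounded, and that $g_k\ge0$ is continuous and strongly convex. At the states $i\ge2$, the rates in \cite[Section 4]{GGPP} have this form with $h_k$ finitely supported.
\end{example}

\begin{proposition}
The game of Example \ref{E:shop} has exactly one stationary Nash equilibrium, and it is pure.
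\end{proposition}

\begin{proof}
The function $\beta(1-1/w)-\alpha(w-1)$ equals $(\sqrt\beta-\sqrt\alpha)^2$ at $w=\sqrt{\beta/\alpha}$. So it exceeds $p_1$ and $p_2$ for some $w\in(1,\sqrt{\beta/\alpha})$. Then Assumption \ref{A1} holds with $W(i)=w^i$, and Assumption \ref{A2} is clear. The constants $K_i$ can be taken bounded, so the limit in \eqref{tail} is $w^2\alpha/\beta<1$. Apply Theorems \ref{T:arc} and \ref{T:unique}(iii).
\end{proof}

\begin{example}\label{E:mm1}
There is no restocking. The players choose the rates $b\in[1,3]$ and $d\in[59,61]$. The costs are $\bar c_2(1)=0$ and
\[
\bar c_1(i,b)=30\,I_{\{i\ge2\}}+3-b+g_{1,i}(b),\qquad\bar c_2(i,d)=\frac d2+g_{2,i}(d)\quad(i\ge2).
\]
Here the $g_{k,i}$ are convex $C^1$ functions with $0\le g_{k,i}\le\varepsilon$ and $|g_{k,i}'|\le\varepsilon$.
\end{example}

\begin{proposition}\label{P:mm1}
There is $\varepsilon>0$ such that every game of Example \ref{E:mm1} has, for each $t\in[\frac32,\frac52]$, a stationary equilibrium with $b_1=t$. In particular, if $g_{1,i}(b)=\varepsilon(b-2)^2/2$ and $g_{2,i}(d)=\varepsilon(d-60)^2/2$ for all $i$, then $\cN$ is homeomorphic to $[0,1]$.
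\end{proposition}

\begin{proof}
For $W(i)=4^i$ and $i\ge2$ we have $\sum_j\bar\pi_{ij}W(j)/W(i)\le-35.25$, while $\hat c\le32+\varepsilon$. So Assumption \ref{A1} holds for $\varepsilon\le1$.

Given admissible rate sequences $(b,d)$ with $b_1=t$, define $x_i$ and $y_i$ by
\[
x_i=2-g_{1,i}'(b_i),\qquad1-1/y_i=\tfrac12+g_{2,i}'(d_i).
\]
By convexity, $b_i$ and $d_i$ then attain the minima in \eqref{ratio}. Put $r_1=\bar c_1(1,t)+t(x_1-1)$, $r_2=t(y_2-1)$ and $\hat b_1=t$. For $i\ge2$ put
\[
\hat d_i=\frac{\bar c_1(i,b_i)+b_i(x_i-1)-r_1}{1-1/x_{i-1}},\qquad
\hat b_i=\frac{r_2-\bar c_2(i,d_i)+d_i(1-1/y_i)}{y_{i+1}-1}.
\]
Up to errors bounded by an absolute constant times $\varepsilon$, we have $x_i=y_i=2$, $r_1=3$, $r_2=t$, $\hat d_i=60$ and $\hat b_i=t$. So for small $\varepsilon$, $(b,d)\mapsto(\hat b,\hat d)$ maps a product of compact intervals continuously into itself. It has a fixed point by the Schauder--Tychonoff theorem.

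At the fixed point \eqref{ratio} holds with $\lambda_k=r_k>0$. The ratios are below $3$, so the eigenfunctions lie in $\cO$. By Theorem \ref{T:hjb} the fixed point is an equilibrium. The quadratic game is strictly convex and satisfies Assumption \ref{A2}, so Theorem \ref{T:arc} gives the last assertion.
\end{proof}

\begin{remark}
In the quadratic game, restrict either player to his cheapest action above some level, however high. By Theorem \ref{T:unique}(i), the resulting game has a single stationary equilibrium. So the arc is due to the absence of a last controlled state. Robust indeterminacy of a similar origin is known in overlapping generations economies \cite{KL}, where time plays the role of our state.
\end{remark}

\begin{example}[Opposed preferences]\label{E:opp}
There is no restocking. Player 1 chooses $b_1\in[\frac12,\frac32]$ and player 2 chooses $d_2\in[30,32]$. All other birth rates are $1$ and all other death rates are $32$. The costs at the states $1,2,3,4,\dots$ are
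\[
\bar c_1=(2-b_1,\ 16.5,\ 17,\ 17,\dots),\qquad\bar c_2=(32,\ 32-d_2,\ 0,\ 0,\dots).
\]
Thus $m_1$ is nondecreasing but $m_2$ is nonincreasing.
\end{example}

\begin{example}[Restocking]\label{E:res}
From state $1$ the process jumps to $2$ and to $3$, each at rate $1$, and both costs there are $0$. For $i\ge2$ let $b_i=1$, $d_i=4i$ and $\bar c_k(i)=3+2i$, with two exceptions. Player 1 chooses $b_3\in[\frac12,\frac32]$, and his cost at state $3$ is $10-b_3$. Player 2 chooses $d_2\in[7,9]$, and his cost at state $2$ is $3+d_2/2$. Assumption \ref{A2} holds.
\end{example}

\begin{proposition}\label{P:three}
The games of Examples \ref{E:opp} and \ref{E:res} are finitely controlled and satisfy Assumption \ref{A1}. In each, $\Gamma$ consists of three points, strictly ordered in the same way in both coordinates.
\end{proposition}

\begin{proof}
In both games Assumption \ref{A1} holds with $W(i)=4^i$. Let $\phi(i)=2^{i-1}$.

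In Example \ref{E:opp}, with $\tilde\phi=1/\phi$,
\[
\frac{\cH_1\phi}{\phi}=2+\frac{31-d_2}2I_{\{i=2\}},\qquad\frac{\cH_2\tilde\phi}{\tilde\phi}=31.5+\frac{1-b_1}2I_{\{i=1\}},
\]
and all actions attain the minima. So $(b_1,d_2)=(1,31)$ is an equilibrium with costs $(2,31.5)$.

If $d_2>31$, then $\lambda_1<2$ by \eqref{CW}. Since $\lambda_1=\min_b[2+b(x_1-2)]$, we get $x_1<2$, and the only best reply is $b_1=\frac32$. If $b_1>1$, then $\lambda_2<31.5$, and Lemma \ref{L:comp}(i) with $f=\tilde\phi$ and $g=\psi_2$ gives $y_2>\frac12$. Player 2 minimizes $d(1/y_2-2)$, so his only best reply is $d_2=32$. All inequalities reverse for $d_2<31$ and $b_1<1$. Hence the other equilibrium rates are exactly $(\frac32,32)$, where both costs are lower, and $(\frac12,30)$, where both are higher.

In Example \ref{E:res},
\[
\frac{\cH_1\phi}{\phi}=4+\frac{8-d_2}2I_{\{i=2\}},\qquad\frac{\cH_2\phi}{\phi}=4+(b_3-1)I_{\{i=3\}},
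\]
and again all actions attain the minima. So $(b_3,d_2)=(1,8)$ is an equilibrium with costs $(4,4)$.

If $d_2>8$, then $\lambda_1<4$, and Lemma \ref{L:comp}(i) gives $x_3>2$. The only best reply is $b_3=\frac12$. If $b_3<1$, then $\lambda_2<4$. Player 2's equations at the states $1$ and $2$ are
\[
\lambda_2=y_2(1+y_3)-2,\qquad\lambda_2=2+y_3+\min_{d\in[7,9]}d\Big(\frac1{y_2}-\frac12\Big).
\]
If $y_2\le2$, they give $2+y_3\le\lambda_2\le2y_3$, and so $\lambda_2\ge4$. Thus $y_2>2$, and the only best reply is $d_2=9$. All inequalities reverse for $d_2<8$ and $b_3>1$. Hence the other equilibrium rates are exactly $(\frac12,9)$, where both costs are lower, and $(\frac32,7)$, where both are higher.
\end{proof}

\end{document}
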